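\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\id}{Id}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Random Function Iterations and Their Mean:\\
Necessary and Sufficient Conditions beyond Geometric Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
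\maketitle

\begin{abstract}
Hermer, Luke and Sturm characterized uniform geometric convergence of
random function iterations for consistent stochastic feasibility. We extend
their characterization to sublinear rates and to strong convergence without
a rate, for mappings that are only averaged in expectation. The random
iteration converges strongly, almost surely and from every starting point,
if and only if the deterministic iteration of the mean mapping does. The
worst-case times that the two iterations need to halve the distance to the
feasible set agree at every scale, up to constant factors. For stochastic
projections and gradient steps these times are determined by an error bound.
In particular, stochastic projections converge in expectation at the rate
$n^{-\beta}$ from every initial distribution on a ball around a feasible
point if and only if a H\"older error bound with exponent $\beta/(1+2\beta)$
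holds on that ball.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 60J05, 47H09; Secondary 49J53, 65K05, 90C25.}

\section{Introduction}

Given self-mappings $T_i$ $(i\in I)$ of a Hilbert space and a random index
$\xi$, consider the problem
\[
  \text{Find } x^*\in C:=\{x \mid \PP(T_\xi x=x)=1\}.
\]
For projectors onto convex sets this is the stochastic feasibility problem of
Butnariu and Fl\r{a}m \cite{BF}. Two methods suggest themselves. The
\emph{random function iteration} (RFI) applies a freshly sampled mapping in
each step. The \emph{mean iteration} applies the deterministic mapping
$Sx=\E[T_\xi x]$; for projectors it is the expected-projection method of
\cite{BF}.

Hermer, Luke and Sturm \cite{HLS} proved that the RFI of averaged mappings
converges weakly almost surely when $C\ne\emptyset$. Their main result
\cite[Theorem 3.15]{HLS} concerns the condition
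\begin{equation}\label{eq:linreg}
  \dist^2(x,C)\le\kappa R(x),\qquad R(x):=\E\norm{x-T_\xi x}^2,
\end{equation}
which Nedi\'c \cite{Ned} had used for stochastic projections. It states that
\eqref{eq:linreg} holds for all $x$ if and only if every step reduces the
expected distance to $C$ by a uniform factor $r<1$. Condition
\eqref{eq:linreg} fails already for simple families of intervals and disks
\cite[Examples 4.7 and 4.9]{HLS}, and \cite[Remark 3.16]{HLS} raises the
possibility of a necessary condition for sublinear convergence.

Sufficient conditions for such rates are now well developed, both for
deterministic iterations \cite{BLT,LL} and for random ones; see Pischke and
Powell \cite{PP} and Yang, Jiang, Liu and Yue \cite{YJLY}. The last paper
shows that, under a given error bound, a class of randomized methods has the
same guarantees as its deterministic counterpart, and it constructs instances
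on which the deterministic guarantees are attained. This does not tell
whether a given problem can converge faster than its error bound predicts.
Converse statements such as those of \cite{LTT} and
\cite[Proposition 4.4]{KLN} derive regularity from a rate by the triangle
inequality. Outside the geometric case that argument loses a factor two in
the exponent: from the rate $n^{-\beta}$ it yields an error bound that
returns only $n^{-\beta/2}$. For strong convergence of nonlinear random
iterations, the results of \cite{CP,CM,PP} rely on compactness or regularity
assumptions.

The main contribution of this paper is a comparison, in both directions and
for each individual problem, of the RFI with the mean iteration. It requires
no error bound. We show that one iteration converges strongly from all
starting points exactly when the other does (Theorem \ref{thm:strong}), and
that their halving times agree at every scale up to constants
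(Theorem \ref{thm:halving}). For projectors, proximal mappings and gradient
steps, the halving time is in turn equivalent to the best constant in an
error bound at that scale (Theorem \ref{thm:grad}). Scale zero gives back the
theorem of \cite{HLS} under weaker hypotheses (Corollary \ref{cor:geom}). The
positive scales give necessary and sufficient conditions for every polynomial
or logarithmic rate, with no loss in the exponent (Theorem \ref{thm:rates}).
For general averaged mappings these conditions have to involve more than $R$
(Example \ref{ex:sameR}). Section \ref{sec:appl} treats stochastic
projections, symmetric sets and block-coordinate methods.

Comparing a perturbed orbit with exact orbits restarted along it is an old
idea. It underlies the almost-orbits of Miyadera and Kobayasi \cite{MK} and
the dynamical approach to stochastic approximation \cite{Ben}. In the present
setting the step size does not decrease and the perturbations need not be
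summable. The key point is that their accumulated variance is bounded by the
progress of \emph{either one} of the two iterations
(Proposition \ref{prop:compare}).

\section{Stochastic Fixed Points and the Mean Mapping}

Let $\Hi$ be a separable real Hilbert space, $I$ a measurable space, and
$T_i:\Hi\to\Hi$ for $i\in I$. The RFI is the Markov chain
\[
  X_{k+1}=T_{\xi_k}X_k\qquad(k=0,1,2,\dots).
\]
We write $\PP_x$ and $\E_x$ when $X_0=x$. Stopping times and supermartingales
refer to the filtration $\mathcal F_k=\sigma(X_0,\xi_0,\dots,\xi_{k-1})$. The
following two assumptions are in force in every statement below.

\paragraph{Standing Assumption 1.}
The indices $\xi_k$ are independent copies of $\xi$, independent of $X_0$.
The map $(x,i)\mapsto T_ix$ is measurable, and $C\neq\emptyset$.

\paragraph{Standing Assumption 2 (averagedness in expectation).}
There is an $\alpha\in(0,1)$ such that, with $\rho:=(1-\alpha)/\alpha$,
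\begin{equation}\label{eq:avg}
  \E\norm{T_\xi x-T_\xi y}^2+\rho\,\E\norm{(x-T_\xi x)-(y-T_\xi y)}^2
  \le\norm{x-y}^2\qquad\forall x,y\in\Hi .
\end{equation}

This notion is taken from \cite[Definition 3.1]{HLS2}. A single mapping
satisfying \eqref{eq:avg} is called \emph{$\alpha$-averaged}. Thus
\eqref{eq:avg} holds in the setting of \cite{HLS}, where every $T_i$ is
$\alpha$-averaged.

To treat local and global statements together, we fix a nonempty closed
convex set $D$ such that $T_\xi x\in D$ a.s.\ for each $x\in D$. One can
always take $D=\Hi$. If all $T_i$ are nonexpansive, one can take any closed
ball centered in $C$. We abbreviate $d(x):=\dist(x,C)$.

Choosing $y=c\in C$ in \eqref{eq:avg} gives
\begin{equation}\label{eq:fejer}
  \E\norm{T_\xi x-c}^2\le\norm{x-c}^2-\rho R(x).
\end{equation}
Hence $T_\xi x$ is square integrable, and we may define its mean and variance
\[
  Sx:=\E[T_\xi x],\qquad
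  V(x):=\E\norm{T_\xi x-Sx}^2=R(x)-\norm{x-Sx}^2 .
\]

\begin{lemma}[properties of the mean mapping]\label{lem:S}
The mapping $S$ is $\alpha$-averaged, $S(D)\subset D$, and $\Fix S=C$. In
particular $C$ is closed and convex. For all $x\in\Hi$,
\begin{equation}\label{eq:descent}
  \E\, d^2(T_\xi x)\le d^2(x)-\rho R(x),\qquad
  d^2(Sx)\le d^2(x)-V(x)/\alpha .
\end{equation}
\end{lemma}
\begin{proof}
Averagedness follows from \eqref{eq:avg} and Jensen's inequality, and
$S(D)\subset D$ because $D$ is closed and convex. Inequality \eqref{eq:fejer}
can be written as
\[
  \norm{Sx-c}^2+V(x)+\rho R(x)\le\norm{x-c}^2 .
\]
So $Sx=x$ forces $R(x)=0$, that is, $x\in C$. The converse is clear, and the
fixed point set of a nonexpansive mapping is closed and convex. For
\eqref{eq:descent} take $c=P_Cx$, the projection of $x$ onto $C$, and use
$V\le R$ and $1+\rho=1/\alpha$.
\end{proof}

The one-element family $\{S\}$ therefore satisfies the standing assumptions
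with the same $\alpha$, $C$ and $D$, and it is its own mean. Every statement
about the RFI thus applies to the mean iteration as well. Summing
\eqref{eq:descent} along the chain gives
\begin{equation}\label{eq:energy}
  \rho\sum_{k<n}\E_xR(X_k)\le d^2(x)-\E_xd^2(X_n).
\end{equation}
The next lemma is of a standard type; compare \cite[Theorem 3.3]{CM}.

\begin{lemma}[distance and strong convergence]\label{lem:cauchy}
Let $X_0=x$.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, if $(X_k)$ converges strongly then its limit is in $C$.
\item If $\E_xd^2(X_k)\to0$, then $(X_k)$ converges strongly a.s., and its
limit satisfies $\E_x\norm{X_k-X_\infty}^2\le4\,\E_xd^2(X_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:energy}, $\norm{X_k-SX_k}^2\le R(X_k)\to0$ a.s., and $S$ is
continuous.

(ii) By \eqref{eq:fejer}, $(\norm{X_m-P_CX_k}^2)_{m\ge k}$ is a nonnegative
supermartingale. The maximal inequality gives
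\[
  \PP_x\Big(\sup_{m,m'\ge k}\norm{X_m-X_{m'}}>2t\Big)
  \le t^{-2}\,\E_xd^2(X_k)\qquad(t>0).
\]
The supremum is nonincreasing in $k$, so it tends to zero a.s. Fatou's lemma
gives $\E_x\norm{X_\infty-P_CX_k}^2\le\E_xd^2(X_k)$, and the triangle
inequality yields the estimate.
\end{proof}

\section{Convergence Analysis}

\subsection{Comparison with the mean iteration}

Replacing a mean step by a random step costs a variance. Averagedness allows
us to evaluate this variance at either of the two points involved.

\begin{lemma}[one-step comparison]\label{lem:step}
For all $x,y\in\Hi$,
\[
  \E\norm{T_\xi x-Sy}^2\le\norm{x-y}^2
  +\min\Big\{V(x),\frac{V(y)}{1-\alpha}\Big\}.
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\norm{Sx-Sy}^2+V(x)$. The bound with $V(x)$
follows because $S$ is nonexpansive. Let
$W:=\E\norm{(T_\xi x-Sx)-(T_\xi y-Sy)}^2$. The first expectation in
\eqref{eq:avg} equals $\norm{Sx-Sy}^2+W$ and the second is at least $W$, so
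\[
  \norm{Sx-Sy}^2+W/\alpha\le\norm{x-y}^2 .
\]
By the Minkowski and Cauchy--Schwarz inequalities,
\[
  V(x)\le\big(\sqrt W+\sqrt{V(y)}\big)^2
  \le\frac W\alpha+\frac{V(y)}{1-\alpha}.
\]
Adding the last two inequalities gives the bound with $V(y)$.
\end{proof}

\begin{prop}[deviation is bounded by progress]\label{prop:compare}
Let $x\in\Hi$, $y_k:=S^kx$ and $n\ge0$, and let $\sigma\le n$ be a stopping
time. Then
\begin{align}
  \rho\,\E_x\norm{X_n-y_n}^2&\le d^2(x)-\E_xd^2(X_n),\label{eq:cmpX}\\
  \rho\,\E_x\norm{X_\sigma-y_\sigma}^2&\le d^2(x)-d^2(y_n).\label{eq:cmpY}
\end{align}
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:step} to the pair $(X_k,y_k)$, conditionally on
$\mathcal F_k$. The first bound gives
$\E_x\norm{X_n-y_n}^2\le\sum_{k<n}\E_xR(X_k)$, and \eqref{eq:cmpX} follows
from \eqref{eq:energy}. The second bound shows that
\[
  \norm{X_k-y_k}^2-\frac1{1-\alpha}\sum_{j<k}V(y_j)
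\]
is a supermartingale starting at $0$. By \eqref{eq:descent},
$\sum_{j<n}V(y_j)\le\alpha\,(d^2(x)-d^2(y_n))$. Optional stopping now gives
\eqref{eq:cmpY}.
\end{proof}

\subsection{Strong convergence in Hilbert spaces}

\begin{thm}[necessary and sufficient conditions for strong convergence]
\label{thm:strong}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every initial distribution on $D$, the RFI converges strongly a.s.\
to a random point of $C$.
\item $\inf_{x\in D}\PP_x\big((X_k)\text{ converges strongly}\big)>0$.
\item $(S^kx)$ converges strongly for every $x\in D$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (a) implies (b).

(b)$\Rightarrow$(c). Suppose that $y_k=S^kx$ does not converge strongly for
some $x\in D$. By Lemma \ref{lem:cauchy}(ii) for the family $\{S\}$, the
nonincreasing sequence $d(y_k)$ has a limit $\ell>0$. Start the RFI at $y_j$.
By \eqref{eq:cmpY},
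\[
  \rho\,\E_{y_j}\norm{X_n-y_{j+n}}^2\le d^2(y_j)-\ell^2\qquad\forall n .
\]
On the event that $(X_n)$ converges strongly we have $d(X_n)\to0$ a.s., and
hence $\liminf_n\norm{X_n-y_{j+n}}\ge\ell$. By Fatou's lemma this event has
probability at most $(d^2(y_j)-\ell^2)/(\rho\ell^2)$. The bound tends to zero
as $j\to\infty$, so (b) fails.

(c)$\Rightarrow$(a). For $x\in D$ let $m(x)$ be the limit of the
nonincreasing sequence $\E_xd^2(X_n)$. The limit of $(S^nx)$ is a fixed point
of $S$, so $d(S^nx)\to0$. Since $d(X_n)\le d(S^nx)+\norm{X_n-S^nx}$, letting
$n\to\infty$ in \eqref{eq:cmpX} gives $\rho\,m(x)\le d^2(x)-m(x)$. This says
that $m\le\alpha d^2$ on $D$. By the Markov property and dominated
convergence,
\[
  m(x)=\E_xm(X_k)\le\alpha\,\E_xd^2(X_k)\to\alpha\,m(x)
  \qquad(k\to\infty).
\]
Thus $m(x)=0$, and Lemma \ref{lem:cauchy} gives (a) for $X_0=x$. The general
case follows by integrating over $x$.
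\end{proof}

\subsection{Halving times and linear rates}

We measure the speed of the two iterations by the times
\[
  h:=\inf\{k\mid d(X_k)\le d(X_0)/2\},\qquad
  \bar h(x):=\inf\{k\mid d(S^kx)\le d(x)/2\}.
\]
For $\delta\ge0$ and $p\in(0,1]$ put $D_\delta:=\{x\in D\mid d(x)>\delta\}$
and
\begin{gather*}
  \tau(\delta):=\sup_{x\in D_\delta}\E_xh,\qquad
  \bar\tau(\delta):=\sup_{x\in D_\delta}\bar h(x),\qquad
  \kappa(\delta):=\sup_{x\in D_\delta}\frac{d^2(x)}{R(x)},\\
  \tau_p(\delta):=\inf\{n\in\mathbb N_0\mid
  \PP_x(h\le n)\ge p\ \ \forall x\in D_\delta\}.
\end{gather*}
Here $\inf\emptyset=\infty$ and $\sup\emptyset=0$. All four quantities are
nonincreasing in $\delta$, and $\kappa(0)$ is the best constant for
\eqref{eq:linreg} on $D$. Set $\theta:=(1-\alpha)/8$.

\begin{lemma}[transfer of progress]\label{lem:transfer}
Let $x\notin C$ and $n\in\mathbb N$.
\begin{enumerate}[label=(\roman*)]
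\item If $\bar h(x)\le n$, then $\E_xd^2(X_n)\le(1-\theta)\,d^2(x)$.
\item If $\PP_x(h\le n)\ge p>0$, then $d^2(S^nx)\le(1-p\theta)\,d^2(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a:=(\E_xd^2(X_n))^{1/2}/d(x)$ and $b:=d(S^nx)/d(x)$. Both lie in
$[0,1]$. Note that $(1+\rho^{-1/2})^2\le2(1+\rho^{-1})=1/(4\theta)$.

(i) Put $g:=1-a^2$, so that $1-a\le\sqrt g$. By \eqref{eq:cmpX},
$a\le b+\sqrt{g/\rho}$. Since $b\le1/2$,
\[
  \tfrac12\le(1-a)+(a-b)\le(1+\rho^{-1/2})\sqrt g ,
\]
and so $g\ge\theta$.

(ii) Put $g:=1-b^2$ and $\sigma:=\min\{h,n\}$. On $\{h\le n\}$ we have
\[
  \norm{X_\sigma-S^\sigma x}\ge d(S^\sigma x)-d(X_\sigma)
  \ge(b-\tfrac12)\,d(x).
\]
Hence \eqref{eq:cmpY} gives $b-\frac12\le\sqrt{g/(p\rho)}$. It follows that
$\frac12=(1-b)+(b-\frac12)\le(1+\rho^{-1/2})\sqrt{g/p}$, and so
$g\ge p\theta$.
\end{proof}

\begin{thm}[equivalence of halving times]\label{thm:halving}
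For all $\delta\ge0$ and $p\in(0,1]$,
\begin{equation}\label{eq:times}
  \tau(2\delta)\le\frac{32}{1-\alpha}\,\bar\tau(\delta),\qquad
  \bar\tau(2\delta)\le\frac{32}{p(1-\alpha)}\,\tau_p(\delta),\qquad
  \tau_{1/2}(\delta)\le2\tau(\delta).
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
  \tau(2\delta)\le\frac4\rho\,\kappa(\delta),\qquad
  \kappa(\delta)\le4\,\bar\tau(\delta)^2 .
\end{equation}
\end{thm}
\begin{proof}
In each inequality we may assume that $D_\delta\ne\emptyset$ and that the
right-hand side is finite.

Let $n=\bar\tau(\delta)$. By Lemma \ref{lem:transfer}(i), the chain
$Z_j=X_{jn}$ satisfies the hypothesis of Lemma \ref{lem:drift} with
$\eta=\theta$. Hence $\E_xh\le4n/\theta$ for $x\in D_{2\delta}$, which is the
first inequality in \eqref{eq:times}. For the second, take
$n=\tau_p(\delta)$ and apply Lemmas \ref{lem:transfer}(ii) and
\ref{lem:drift} to $Z_j=S^{jn}x$ with $\eta=p\theta$. The third follows from
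$\PP_x(h>n)\le\E_xh/(n+1)$ with $n=\lfloor2\tau(\delta)\rfloor$.

The first inequality in \eqref{eq:sandwich} follows from \eqref{eq:descent}
and Lemma \ref{lem:drift} with $Z_j=X_j$ and $\eta=\rho/\kappa(\delta)$. For
the second, let $x\in D_\delta$ and $n=\bar h(x)$. Since $S$ is nonexpansive,
$d(x)/2\le\norm{x-S^nx}\le n\norm{x-Sx}\le n\sqrt{R(x)}$.
\end{proof}

The last estimate is the triangle inequality argument mentioned in the
introduction. For $D=\Hi$ and $\alpha$-averaged $T_i$, the equivalence of (a)
and (b) in the next statement is \cite[Theorem 3.15]{HLS}.

\begin{cor}[geometric convergence]\label{cor:geom}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{eq:linreg} holds on $D$ for some $\kappa$.
\item There is $r<1$ with $\E\,d(T_\xi x)\le r\,d(x)$ for all $x\in D$.
\item There is $r<1$ with $d(Sx)\le r\,d(x)$ for all $x\in D$.
\item $\E h<\infty$ for every initial distribution on $D$.
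\item There are $n$ and $p>0$ with $\PP_x(h\le n)\ge p$ for all $x\in D$.
\end{enumerate}
\end{cor}
\begin{proof}
Jensen's inequality gives (a)$\Rightarrow$(b) by \eqref{eq:descent}, and
(b)$\Rightarrow$(c) by convexity of $d$. Under (c) we have
$\bar\tau(0)<\infty$, hence $\tau(0)<\infty$, hence (d). If $\tau(0)=\infty$,
choose $x_j\in D$ with $\E_{x_j}h\ge2^j$ and give $x_j$ the mass $2^{-j}$;
this violates (d). So (d) implies $\tau_{1/2}(0)<\infty$, and (e) follows.
Finally, (e) implies $\bar\tau(0)<\infty$ by \eqref{eq:times}, and then
$\kappa(0)<\infty$ by \eqref{eq:sandwich}.
\end{proof}

\begin{example}[dependence on $\alpha$]
Let $D=\Hi=\mathbb R$ and $\alpha>1/2$. Let $T_\xi=(1-2\alpha)\id$ with
probability $1/(2\alpha)$, and $T_\xi=\id$ otherwise. Then $S=0$ and
$\bar\tau\equiv1$, while $h\ge\log2/\lvert\log(2\alpha-1)\rvert$ for
$X_0\neq0$. So the order $(1-\alpha)^{-1}$ in the first inequality of
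\eqref{eq:times} is optimal. For $\alpha=1$ the chain changes sign infinitely
often at constant modulus. Theorem \ref{thm:strong} therefore fails for
mappings that are merely nonexpansive.
\end{example}

The square in \eqref{eq:sandwich} cannot be removed in general
(Example \ref{ex:sameR}). For the following class we obtain matching bounds.

\begin{definition}[gradient steps]
Let $L\in[1,2)$. The $T_i$ are \emph{gradient steps} if
$T_i=\id-\nabla f_i$, where each $f_i$ is convex with $L$-Lipschitz gradient
and $\min f_i=0$, and $(x,i)\mapsto f_i(x)$ is measurable. In that case we put
\[
  F(x):=2\,\E f_\xi(x),\qquad
  \kappa_F(\delta):=\sup_{x\in D_\delta}\frac{d^2(x)}{F(x)} .
\]
\end{definition}

Here $F\le Ld^2$, and $F$ vanishes exactly on $C$. Projectors onto closed
convex sets $C_i$ are gradient steps with $f_i=\frac12\dist^2(\cdot,C_i)$,
$L=1$ and $F=R$. The class also contains relaxed projectors and, by way of
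Moreau envelopes, proximal mappings of convex functions with a minimizer
\cite[Chapter 12]{BC}.

\begin{thm}[the error bound determines the halving time]\label{thm:grad}
For gradient steps,
\begin{equation}\label{eq:pointwise}
  \E_xh\ge\frac{2-L}{4}\,\frac{d^2(x)}{F(x)}\qquad\forall x\notin C ,
\end{equation}
and for all $\delta\ge0$,
\[
  \frac{2-L}{4}\,\kappa_F(2\delta)\le\tau(2\delta)
  \le\frac{4}{2-L}\,\kappa_F(\delta).
\]
\end{thm}
\begin{proof}
By \eqref{eq:up} in Lemma \ref{lem:grad}, with the starting point $x$ as
comparison point, the process $\norm{X_k-x}^2-kF(x)/(2-L)$ is a
supermartingale. We may assume $\E_xh<\infty$. Stop at $\min\{h,n\}$ and let
$n\to\infty$. Since $\norm{X_h-x}\ge d(x)/2$, Fatou's lemma gives
\[
  \frac{d^2(x)}4\le\E_x\norm{X_h-x}^2\le\frac{F(x)}{2-L}\,\E_xh .
\]
This proves \eqref{eq:pointwise} and the lower bound on $\tau$. By
\eqref{eq:down} with $c=P_Cz$ we have
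$\E\,d^2(T_\xi z)\le d^2(z)-(2-L)F(z)$ for every $z$. The upper bound follows
from Lemma \ref{lem:drift} with $\eta=(2-L)/\kappa_F(\delta)$.
\end{proof}

For a single function and $\delta=0$ this reflects the known equivalence
between quadratic growth and linear convergence of the gradient method
\cite{NNG}.

\subsection{Sublinear rates of convergence}

Call a positive sequence $(\eps_n)_{n\ge1}$ \emph{admissible} if it is
nonincreasing, tends to zero, and satisfies $\eps_{2n}\ge\gamma\eps_n$ for
some $\gamma\in(0,1)$ and all $n$. Examples are $n^{-\beta}$ and
$(\log(n+1))^{-\beta}$ for any $\beta>0$.

\begin{thm}[necessary and sufficient conditions for sublinear convergence]
\label{thm:rates}
Let $(\eps_n)$ be admissible. The following are equivalent, where each
inequality is required for all $x\in D$ and $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For some $K$: $\ (\E_xd^2(X_n))^{1/2}\le K(1+d(x))\,\eps_n$.
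\item For every initial distribution on $D$ with $\E\,d(X_0)<\infty$ one has
$\E\,d(X_n)=O(\eps_n)$. The constant may depend on the distribution.
\item For some $K$ and some $p>0$:
$\ \PP_x\big(d(X_n)\le K(1+d(x))\,\eps_n\big)\ge p$.
\item For some $K$: $\ d(S^nx)\le K(1+d(x))\,\eps_n$.
\end{enumerate}
If $\id-S=\nabla f$ for a convex function $f$ with $\min f=0$, they are also
equivalent to the following error bound.
\begin{enumerate}[label=(\alph*),start=5]
\item For some $K$: $\ d^2(x)\le K\big(\eps_n^2+nf(x)\big)$.
\end{enumerate}
\end{thm}
\begin{proof}
We pass through the condition
\begin{equation}\label{eq:hub}
  \exists K\in\mathbb N:\qquad\bar\tau(K\eps_m)\le Km\quad\forall m\ge1,
\end{equation}
which remains true when $K$ is increased. The implication
(a)$\Rightarrow$(b) follows by integration.

(b)$\Rightarrow$(c). By Markov's inequality it suffices to show that
$\E_xd(X_n)/((1+d(x))\eps_n)$ is bounded in $x$ and $n$. If it is not, choose
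$x_j\in D$ and $n_j$ for which this quotient is at least $4^j$ $(j\ge1)$. The
weights $2^{-j}/(1+d(x_j))$ have sum at most one. After normalization they
define a distribution on the points $x_j$ with $\E\,d(X_0)<\infty$ and
$\E\,d(X_{n_j})\ge2^j\eps_{n_j}$. Since $\E\,d(X_n)\le\E\,d(X_0)$ is finite
for each $n$, this contradicts (b).

(c)$\Rightarrow$\eqref{eq:hub}. Choose $n_0$ with $K\eps_{n_0}\le1/4$. If
$n\ge n_0$ and $d(x)>4K\eps_n$, then $K(1+d(x))\eps_n\le d(x)/2$. Hence
$\tau_p(4K\eps_n)\le n$, and \eqref{eq:times} gives
$\bar\tau(8K\eps_n)\le32n/(p(1-\alpha))$. The indices $n<n_0$ are covered by
monotonicity of $\bar\tau$, after enlarging the constant.

\eqref{eq:hub}$\Rightarrow$(a). By Lemma \ref{lem:transfer}(i),
\begin{equation}\label{eq:block}
  \E_zd^2(X_{Km})\le(1-\theta)\,d^2(z)\qquad\forall z\in D_{K\eps_m}.
\end{equation}
For the remaining $z\in D$ we have $\E_zd^2(X_{Km})\le d^2(z)\le K^2\eps_m^2$.
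The nonincreasing sequence $a_k:=\E_xd^2(X_k)$ therefore satisfies
\[
  a_{k+Km}\le(1-\theta)a_k+\theta K^2\eps_m^2 .
\]
Choose $\ell\in\mathbb N$ with $(1-\theta)^\ell\le\gamma^2/2$, and put
$N:=\ell K$. Applying the recursion $\ell$ times from $k=Nm$ gives
$a_{2Nm}\le\frac{\gamma^2}2a_{Nm}+K^2\eps_m^2$. For
$u_j:=a_{N2^j}/\eps_{2^j}^2$ this implies $u_{j+1}\le u_j/2+K^2/\gamma^2$, so
\[
  u_j\le d^2(x)/\eps_1^2+2K^2/\gamma^2\qquad\forall j\ge0 .
\]
Fix $s\in\mathbb N$ with $2^s\ge2N$. If $N2^j\le n<N2^{j+1}$, then
$\eps_n\ge\gamma^s\eps_{2^j}$, and hence $a_n\le\gamma^{-2s}u_j\eps_n^2$. If
$n<N$, then $a_n\le d^2(x)\eps_n^2/\eps_N^2$. This proves (a).

Condition \eqref{eq:hub} involves only $S$. The equivalence of (a) and
\eqref{eq:hub}, applied to the family $\{S\}$, shows that (d) is equivalent
to \eqref{eq:hub} too.

Finally let $\id-S=\nabla f$. As $S$ is $\alpha$-averaged, $\nabla f$ is
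$2\alpha$-Lipschitz. Theorem \ref{thm:grad} applies to the family $\{S\}$,
with $L=\max\{1,2\alpha\}$, $F=2f$, and $\bar\tau$ in place of $\tau$. So
\eqref{eq:hub} holds if and only if $\kappa_F(K\eps_n)\le Kn$ for some $K$
and all $n$. This inequality gives $d^2(x)\le K^2\eps_n^2+2Knf(x)$ on $D$,
which is (e). Conversely, (e) gives $d^2(x)\le2Knf(x)$ whenever
$d^2(x)>2K\eps_n^2$, that is, $\kappa_F(\sqrt{2K}\eps_n)\le Kn$.
\end{proof}

For gradient steps the hypothesis of (e) holds with $f=F/2$. To see this,
take expectations in
$0\le f_\xi(y)-f_\xi(x)-\act{\nabla f_\xi(x),y-x}\le\frac L2\norm{y-x}^2$. By
Lemma \ref{lem:cauchy}, the rate in (a) is also a rate for
$(\E_x\norm{X_n-X_\infty}^2)^{1/2}$. Along individual paths there is a small
correction, which Example \ref{ex:intervals} shows to be necessary.

\begin{prop}[almost sure rate]\label{prop:as}
Suppose that all $T_i$ are nonexpansive and that conditions (a)--(d) of
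Theorem \ref{thm:rates} hold. Then, for every initial distribution on $D$,
\[
  \norm{X_n-X_\infty}=O\big(\eps_{\lceil n/\log\log n\rceil}\big)
  \qquad\text{a.s.}
\]
\end{prop}
\begin{proof}
It suffices to treat $X_0=x\in D$. Almost surely, all $T_{\xi_k}$ fix a
countable dense subset of $C$, and hence all of $C$. So $d(X_n)$ is
nonincreasing and $\norm{X_n-X_\infty}\le2d(X_n)$.

Take $K$ from \eqref{eq:hub} and put
$\varphi_m(z):=d^2(z)\mathbf 1_{\{d(z)>K\eps_m\}}$. By \eqref{eq:block} and
monotonicity of $d(X_n)$, we have
$\E_z\varphi_m(X_{Km})\le(1-\theta)\varphi_m(z)$ for all $z\in D$. Using this
$\ell$ times from time $m$ on gives
\[
  \PP_x\big(d(X_{m+\ell Km})>K\eps_m\big)
  \le(1-\theta)^\ell\,\frac{\E_xd^2(X_m)}{K^2\eps_m^2}.
\]
By (a), the last quotient is bounded in $m$. For $j\ge2$ choose $m=2^j$ and
$\ell=\ell_j:=\lceil2\theta^{-1}\log j\rceil$, and put
$n_j:=2^j(1+K\ell_j)$. The probabilities are then $O(j^{-2})$. By the
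Borel--Cantelli lemma, a.s.\ $d(X_{n_j})\le K\eps_{2^j}$ for all large $j$.
For $n_j\le n<n_{j+1}$ we have $n/\log\log n=O(2^j)$, so admissibility gives
$\eps_{2^j}=O(\eps_{\lceil n/\log\log n\rceil})$.
\end{proof}

\begin{example}[$R$ does not determine sublinear rates]\label{ex:sameR}
Regard $\Hi=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Let
$s_j=2^{-j}$ $(j\ge1)$ and $D=\{x\mid\lvert x_j\rvert\le s_j\ \forall j\}$.
Consider the single mapping $Tx=((1-a_j)x_j)_j$ in the two cases
\[
  a_j=s_j\qquad\text{and}\qquad a_j=s_j\big(s_j+\mathrm i\sqrt{1-s_j^2}\big).
\]
In both cases $\operatorname{Re}a_j\ge\lvert a_j\rvert^2$, so $T$ is
$\frac12$-averaged and $T(D)\subset D$. Both have $C=\{0\}$ and the same
function $R(x)=\sum_js_j^2\lvert x_j\rvert^2$. Yet $\sup_{x\in D}d^2(T^nx)$
equals
\[
  \sum_js_j^2(1-s_j)^{2n}\asymp n^{-2}\qquad\text{and}\qquad
  \sum_js_j^2(1-s_j^2)^n\asymp n^{-1},
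\]
respectively. So no condition on $R$ and $C$ alone characterizes the rate
$n^{-1}$ for all averaged mappings.

For $x\in D_\delta$, the coordinates with $s_j\ge\delta/2$ carry at least half
of $\norm x^2$. Together with the test points $s_je_j$ this gives
$\kappa(\delta)\asymp\delta^{-2}$ as $\delta\to0$. The same test points and
the rates above give $\tau(\delta)\asymp\delta^{-1}$ in the first case and
$\tau(\delta)\asymp\delta^{-2}$ in the second. Hence both inequalities in
\eqref{eq:sandwich} have the optimal order.
\end{example}

\begin{rem}[scope]
The necessity statements for rates use either a bound that is uniform in the
starting point, or a bound for every initial distribution. No claim is made
when a rate is known only for deterministic starting points, with constants
that depend arbitrarily on the point. Sequences such as $e^{-\sqrt n}$ are not
admissible. In that range the characterization is the one by halving times in
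Theorems \ref{thm:halving} and \ref{thm:grad}.
\end{rem}

\section{Applications}\label{sec:appl}

\subsection{Error bounds for stochastic projections}

In this subsection $T_i$ is the projector onto a nonempty closed convex set
$C_i$, so that $R(x)=\E\dist^2(x,C_\xi)$. Theorem \ref{thm:grad} becomes
\begin{equation}\label{eq:proj}
  \tfrac14\kappa(2\delta)\le\tau(2\delta)\le4\kappa(\delta)
  \qquad\forall\delta\ge0 .
\end{equation}

\begin{cor}[H\"older regularity is necessary and sufficient]\label{cor:holder}
Let $D$ be a closed ball centered in $C$, and let $\beta>0$. Then
$\E\,d(X_n)=O(n^{-\beta})$ for every initial distribution on $D$ if and only
if there is a constant $K$ with
\[
  d(x)\le K\,R(x)^{\beta/(1+2\beta)}\qquad\forall x\in D .
\]
\end{cor}
\begin{proof}
We show that this bound is equivalent to Theorem \ref{thm:rates}(e) with
$f=R/2$ and $\eps_n=n^{-\beta}$. Assume (e). If $0<R(x)\le1$, choose
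$n=\lceil R(x)^{-1/(1+2\beta)}\rceil$ to obtain the bound. If $R(x)>1$, use
that $d$ is bounded on $D$, and if $R(x)=0$, use $d(x)=0$. Conversely, the
weighted inequality of arithmetic and geometric means gives
$R^{2\beta/(1+2\beta)}\le n^{-2\beta}+nR$.
\end{proof}

\begin{rem}[the constant in the geometric case]
Suppose that $\E_xd(X_n)\le Mr^nd(x)$ for all $x\in D$ and all $n$, where
$M\ge1$ and $0\le r<1$. Then $\PP_x(h>n)\le\min\{1,2Mr^n\}$. Summing over $n$
and using \eqref{eq:proj} gives
\[
  \kappa(0)\le\frac{4\,(2+\log(2M))}{1-r}.
\]
The proof of \cite[Theorem 3.15]{HLS} treats $M=1$ and gives
$\kappa(0)\le(1-r)^{-2}$. The order $(1-r)^{-1}$ is optimal, as one sees by
projecting onto $C$ with probability $1-r$ and onto $\Hi$ otherwise.
\end{rem}

\begin{example}[intervals]\label{ex:intervals}
Let $C_t=[t-\frac12,t+\frac12]$, with $\xi$ uniform on $[-\frac12,\frac12]$
and $D=[-1,1]$. Then $C=\{0\}$ and $R(x)=\lvert x\rvert^3/3$ on $D$
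\cite[Example 4.7]{HLS}. Corollary \ref{cor:holder} applies exactly for
$\beta\le1$, and Proposition \ref{prop:as} gives
$X_n=O(n^{-1}\log\log n)$ a.s. For $X_0=1$, the iterate $X_n$ is the minimum
of $n$ independent uniform variables on $[0,1]$. The law of the iterated
logarithm for minima \cite{RS} states that
$\limsup_nnX_n/\log\log n=1$ a.s. Thus Proposition \ref{prop:as} is sharp.
The almost sure rates of \cite{YJLY} carry no such correction. They assume
that each squared step is at most a constant times its conditional mean,
which fails here.
\end{example}

\begin{example}[disks]
Fix $a\in(0,1)$. Let $C_t\subset\mathbb R^2$ be the closed unit disk with
center $z_t=a(\cos t,\sin t)$, and let $\xi$ be uniform on $[0,2\pi]$. Then
$C$ is the disk of radius $1-a$ around $0$, and \cite[Example 4.9]{HLS} shows
that \eqref{eq:linreg} fails. We can now find the rate. Let $D$ be a larger
disk around $0$. By rotational symmetry it suffices to consider
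$x=(\lambda,0)\in D$ with $s:=d(x)=\lambda-1+a>0$. Then
\[
  \norm{x-z_t}^2-1=2s+s^2-4a\lambda\cos^2(t/2).
\]
So $\dist(x,C_t)$ is at most $s$, vanishes outside a set of $t$ of measure
$O(\sqrt s)$, and has order $s$ on a set whose measure has order $\sqrt s$.
Hence $R\asymp d^{5/2}$ on $D$. By Corollary \ref{cor:holder},
$\E\,d(X_n)=O(n^{-\beta})$ holds for all initial distributions on $D$ if and
only if $\beta\le2$.
\end{example}

\subsection{Symmetric sets and linear operator equations}

Baillon, Bruck and Reich \cite{BBR} proved that every orbit of an odd
averaged self-mapping of a Hilbert space converges strongly.
Theorem \ref{thm:strong} carries this over to the RFI.

\begin{cor}[strong convergence without regularity]\label{cor:odd}
Suppose that $S(2c-x)=2c-Sx$ for some $c\in\Hi$ and all $x$. Then the RFI
converges strongly a.s.\ for every initial distribution. This applies in
particular to projections onto closed convex sets with a common center of
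symmetry, and to projections onto closed affine subspaces.
\end{cor}
\begin{proof}
After a translation $S$ is odd, so Theorem \ref{thm:strong}(c) holds with
$D=\Hi$. If $C_\xi=2c-C_\xi$ a.s., then $T_\xi(2c-x)=2c-T_\xi x$ a.s., and we
take expectations. For affine subspaces any $c\in C$ is such a center.
\end{proof}

Some assumption is needed, because alternating projections onto two convex
sets can fail to converge strongly \cite{Hun}. Even for three subspaces there
are orders of projection that fail \cite{KM}. Earlier almost sure results in
the linear case concern finitely many subspaces \cite{MCB} and rank-one
updates \cite{GLN}. Corollary \ref{cor:odd} permits nonlinear mappings and
any sampling distribution. For the solvable operator equations of
\cite[Section 4.3]{HLS}, it shows that the weak limit $P_CX_0$ identified in
\cite[Example 3.10]{HLS} is always a strong limit.

\subsection{Two families with the same mean}

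The conditions in Theorems \ref{thm:strong} and \ref{thm:rates} depend on the
family only through $S$. They therefore pass between any two families that
satisfy the standing assumptions and have the same mean.

\begin{example}[block-coordinate iterations]
Let $Q$ be $\alpha$-averaged with $\Fix Q\ne\emptyset$. Let
$\Hi=\Hi_1\oplus\dots\oplus\Hi_m$ with orthogonal projectors $E_i$, let $\xi$
be uniform on $\{1,\dots,m\}$, and put $T_ix=x+E_i(Qx-x)$. These mappings need
not be nonexpansive. However, with $w=x-y$ and $v=w-(Qx-Qy)$, the left-hand
side of \eqref{eq:avg} equals
\[
  \big(1-\tfrac1m\big)\norm w^2
  +\tfrac1m\big(\norm{w-v}^2+\rho\norm v^2\big)\le\norm w^2 .
\]
So the standing assumptions hold, with $C=\Fix Q$. The mean is
$S=(1-\frac1m)\id+\frac1mQ$. This is also the mean of the RFI that applies $Q$
with probability $1/m$ and $\id$ otherwise, whose paths are orbits of $Q$ with
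repetitions. Applying Theorem \ref{thm:strong} to both families, we find that
the block-coordinate iteration converges strongly a.s.\ from every starting
point if and only if every orbit of $Q$ converges strongly. Combettes and
Pesquet \cite{CP} obtained weak convergence of such iterations, and strong
convergence under a demicompactness assumption.
\end{example}

\appendix
\section{Appendix}

\begin{lemma}[drift estimate]\label{lem:drift}
Let $\delta\ge0$ and $\eta>0$. Let $(Z_j)$ be a Markov chain in $D$ with
$Z_0=x\in D_{2\delta}$ and
\[
  \E[d^2(Z_{j+1})\mid Z_j]\le d^2(Z_j)
  -\eta\,d^2(Z_j)\mathbf 1_{\{d(Z_j)>\delta\}} .
\]
Then $\sigma:=\inf\{j\mid d(Z_j)\le d(x)/2\}$ satisfies $\E\sigma\le4/\eta$.
\end{lemma}
\begin{proof}
On $\{\sigma>j\}$ we have $d(Z_j)>d(x)/2>\delta$. Hence
\[
  \E\,d^2(Z_j)-\E\,d^2(Z_{j+1})\ge\tfrac14\eta\,d^2(x)\,\PP(\sigma>j).
\]
Summing over $j\ge0$ proves the claim.
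\end{proof}

Estimates of the following kind, with a free comparison point, are familiar
from the analysis of stochastic gradient methods; see for instance
\cite{ASSK}.

\begin{lemma}[one gradient step]\label{lem:grad}
Let $f$ be convex with $L$-Lipschitz gradient, where $1\le L<2$, and let
$f(c)=\min f=0$. Then $T=\id-\nabla f$ satisfies, for all $x,y\in\Hi$,
\begin{align}
  \norm{Tx-y}^2&\le\norm{x-y}^2+\frac{2f(y)}{2-L},\label{eq:up}\\
  \norm{Tx-c}^2&\le\norm{x-c}^2-2(2-L)f(x).\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
Put $u=\nabla f(x)$ and $v=\nabla f(y)$. The convex function
$f-\act{u,\cdot}$ is minimal at $x$. A gradient step of size $1/L$ from $y$
lowers it by at least $\norm{u-v}^2/(2L)$. This gives the standard inequality
\[
  f(y)\ge f(x)+\act{u,y-x}+\tfrac1{2L}\norm{u-v}^2 .
\]
The case $x=c$ shows that $\norm{\nabla f}^2\le2Lf$. In general we obtain
\[
  \norm{Tx-y}^2-\norm{x-y}^2=2\act{u,y-x}+\norm u^2
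  \le2f(y)-2f(x)+\norm u^2-\tfrac1L\norm{u-v}^2 .
\]
For $y=c$ the right-hand side is at most $-2f(x)+2(L-1)f(x)$, which is
\eqref{eq:down}. For arbitrary $y$ it is at most
\[
  2f(y)+\tfrac1L\big((L-1)\norm u^2-\norm{u-v}^2\big).
\]
As a function of $u$, the bracket has maximum $\frac{L-1}{2-L}\norm v^2$.
Since $\norm v^2\le2Lf(y)$, this proves \eqref{eq:up}.
\end{proof}

\end{document}
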